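# Exact Regret Exponents for Decentralized Learning in Sequential Games of Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A request to a learning agent is often passed to a second learning agent, and from there to a third. Each agent has its own objective and learns only from the requests that reach it. For two agents, Donahue et al. (2024) showed that the optimal regret against error-tolerant Stackelberg benchmarks is $\tilde\Theta(T^{2/3})$, the same as for a central planner. We show that from the third move onward, decentralization has a polynomial cost, and we determine that cost. Consider a perfect-information game of depth $k$ in which players take turns and each decision node runs its own anytime bandit algorithm. The optimal regret for all players is $T^{\alpha_k}$ up to logarithmic factors, where $\alpha_k$ solves $\alpha^{k-1}+2\alpha=2$. Three agents thus incur regret $T^{\sqrt3-1}$, and the exponent tends to $1$ with depth, whereas a planner achieves $T^{2/3}$ at every depth. We also characterize the exponents that can be guaranteed to all subgames at once. If each level is optimal given the levels below it, the exponent is $k/(k+1)$. A planner who must protect every subgame can only halve the effective depth.

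## 1 Introduction

Learning agents are increasingly arranged in chains. A user chooses an assistant, the assistant chooses a specialized service, and the service chooses a tool. The agents move in sequence, their objectives differ, and each learns its own preferences from noisy feedback. An agent that is rarely called learns slowly, and until it has learned, the agents above it cannot tell what calling it is worth. *How much utility does each agent lose because the learning is decentralized?*

Donahue, Immorlica, Jagadeesan, Lucier and Slivkins (2024) raised this question for one leader and one follower. They proved that the two players cannot both be guaranteed their Stackelberg utilities. They then introduced benchmarks that tolerate small errors, and found the optimal regret against these to be $\tilde\Theta(T^{2/3})$. Their lower bound also holds for a planner who controls and observes both players. It therefore measures the cost of misalignment, and leaves open whether decentralization itself has a cost.

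We answer this question for game trees of any depth $k$, using a benchmark that equals theirs when $k=2$. Let $\alpha_k\in(0,1)$ solve $\alpha^{k-1}+2\alpha=2$. Then $\alpha_1=1/2$ is the classical bandit exponent, and $\alpha_2=2/3$ is their exponent.

- **Lower bound.** If every decision node runs its own anytime algorithm, some player incurs regret of order $T^{\alpha_k}$ (Theorem 3.1). This holds even if the algorithms are designed jointly, and even if there are only two players who alternate.
- **Matching algorithm.** We construct such algorithms with regret $O(T^{\alpha_k}\log^{k-1}T)$ for every player (Theorem 4.1).
- **Guarantees for subgames.** Downstream agents may require low regret as a function of the number of times they are called. We characterize the achievable profiles of exponents (Theorem 4.2). The levels are in conflict: improving the lower ones harms the upper ones.
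- **The value of coordination.** A known horizon or a shared round counter restores the exponent $2/3$ (Proposition 5.1). If every subgame must receive the same guarantee as the whole game, even a planner is limited to $\alpha_{\lfloor k/2\rfloor+1}$, and this is tight (Theorem 5.2).

| Optimal exponent of $T$ | $k=2$ | $k=3$ | $k=4$ | general $k$ |
|---|---|---|---|---|
| Independent anytime learners | $2/3$ | $\sqrt3-1$ | $0.771$ | $\alpha_k$ |
| Independent learners, each level optimal given those below | $2/3$ | $3/4$ | $4/5$ | $k/(k+1)$ |
| Planner, same guarantee for every subgame | $2/3$ | $2/3$ | $\sqrt3-1$ | $\alpha_{\lfloor k/2\rfloor+1}$ |
| Planner, no subgame guarantees | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

The equation for $\alpha_k$ has a short explanation. A node that is called $n$ times can afford to send about $n^\alpha$ of those calls to a child that looks bad. After $k-1$ such steps, $T^{\alpha^{k-1}}$ calls remain. The last mover then resolves its preferences to accuracy $T^{-\alpha^{k-1}/2}$, and this must match the regret per round, $T^{\alpha-1}$.

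Neither bound follows from this calculation. For the lower bound, a node might attract more calls by breaking its near-ties in its parent's favor. We prevent this by building the game one level at a time against the given algorithms. For the upper bound, exploration by rarely called agents biases their parents' average rewards by polynomially more than the required accuracy. Our learners change actions so rarely that a parent can remove this bias without observing their actions.

### 1.1 Related Work

The closest work is Donahue et al. (2024). We take from it the goal of bounding every player's regret, the tolerant benchmark, and the two-level hard instance from which ours is grown. Pessimistic benchmarks for the leader appear earlier in Bai et al. (2021). Yu and Chen (2024) prove gap-dependent convergence results for two decentralized learners.

Several papers study deeper hierarchies. With a common stochastic reward, Kao et al. (2022) obtain $\tilde O(\sqrt T)$ regret at every fixed depth. With common adversarial costs, Hou (2024) obtains $O(T^{k/(k+1)})$ regret and an $\Omega(T^{(k-1)/k})$ lower bound for a restricted class of policies. That paper also identifies the need for upstream nodes to "educate" downstream ones. Scheid et al. (2025) allow misaligned utilities and transfers, and obtain $\tilde O(T^{1-1/(2k^2)})$ regret at level $k$. Our setting has misaligned stochastic rewards and no transfers, and our upper and lower exponents match.

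The compounding of exploration rates along a path is familiar from the analysis of specific tree search algorithms (Coquelin and Munos, 2007). In economics, Fudenberg and Levine (2006) show that insufficient experimentation lets false beliefs persist two steps off the equilibrium path. Fudenberg and He (2026) give conditions under which learning selects the subgame-perfect outcome in the limit. These results do not give minimax rates.

Our hard games have the shape of the centipede game (Rosenthal, 1981). Our algorithms borrow geometrically growing phases from UCB2 (Auer et al., 2002), and order statistics of block averages from median-of-means estimation (see Bubeck et al., 2013).

## 2 Model and assumptions

The game is a finite rooted tree with $Z$ leaves. Every decision node $u$ has at least two children and is owned by a player. The *height* $h(u)$ is the length of the longest path from $u$ down to a leaf. The *depth* $k\ge2$ is the height of the root. An *instance* gives each player $i$ a utility $v_i(z)\in[0,1]$ at each leaf $z$. We write $v_u$ for the utility function of the owner of $u$.

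### 2.1 Interaction between players

In each round, play starts at the root. Each node that is visited selects a child, until a leaf $z$ is reached. Every player $i$ receives utility $v_i(z)$. Every visited node $u$ observes $v_u(z)$ plus independent $N(0,1)$ noise.

**Information structures.** With *independent learners*, each node runs a separate, possibly randomized, bandit algorithm. Its only inputs are that node's past choices and observations. In particular, a node counts its own visits but does not see the round number. The algorithms may be designed jointly with knowledge of the tree. They are *anytime* if they do not depend on the horizon $T$. A *planner*, in contrast, knows $T$, makes all choices and sees all observations.

For independent learners, we give each node its own random seed and noise sequence in advance. Let $z^u_1,z^u_2,\dots$ be the leaves reached on successive visits to $u$. This *outcome sequence* depends only on the utilities, seeds and noise in the subgame at $u$. It does not depend on when the visits occur.

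### 2.2 Measuring regret

For $\varepsilon\ge0$, we define the set $O_\varepsilon(u)$ of outcomes of backward induction with errors of size $\varepsilon$. At a leaf, $O_\varepsilon(z)=\{z\}$. At a decision node, with $x$ ranging over the children of $u$,
$$\theta_\varepsilon(u)=\max_x\min_{z\in O_\varepsilon(x)}v_u(z),\qquad O_\varepsilon(u)=\Big\{z\in\bigcup_xO_\varepsilon(x):v_u(z)\ge\theta_\varepsilon(u)-\varepsilon\Big\}.$$
By induction, these sets are nonempty and grow with $\varepsilon$.

Players tolerate the errors of others, but not their own. For a leaf $z$ below $u$, let $v_i^\varepsilon(z)$ be the maximum of $v_i(z)$ and the values $\theta_\varepsilon(y)$ over the nodes $y$ that $i$ owns on the path from $u$ to $z$.

**Definition 2.1.** Fix $\gamma\in(0,1)$, $c\ge1$ and $d\in(0,1]$. The *tolerant benchmark* of player $i$ in the subgame at $u$ is
$$\beta_i(u)=\inf_{0\le\varepsilon\le\gamma}\Big(\min_{z\in O_\varepsilon(u)}v_i^\varepsilon(z)+c\,\varepsilon^d\Big).$$

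For a leader and a follower, this is exactly the benchmark of Donahue et al. In their notation, the inner minimum equals $\max_a\min_{b\in\mathcal B_\varepsilon(a)}v_1(a,b)$ for the leader and $\min_{a\in\mathcal A_\varepsilon}\max_bv_2(a,b)$ for the follower. Their main case is $c=d=1$, which is the case described in our introduction. We treat all $c$ and $d$, and from now on $\alpha_k$ denotes the root in $(1/2,1)$ of
$$d\,\alpha^{k-1}+2\alpha=2.$$
For fixed $d$, we have $1-\alpha_k\sim(\ln k)/k$.

The definition gives $\beta_i(u)-v_i(z)\le1$ for every leaf $z$, and
$$\beta_i(u)-v_i(z)\le\varepsilon+c\,\varepsilon^d\qquad\text{if }z\in O_\varepsilon(u)\text{ and }\varepsilon\le\gamma.\tag{1}$$

The regret of the subgame at $u$ over $n$ visits is
$$R_u(n)=\sup_{\text{instances}}\ \max_i\ \mathbb E\sum_{t=1}^n\big(\beta_i(u)-v_i(z^u_t)\big),$$
where $i$ ranges over the players who own a node in that subgame. For a planner, the sum includes only visits that occur within the $T$ rounds. We write $R(T)$ for the regret at the root. Hidden constants may depend on the tree, on $\gamma,c,d$ and on the exponents in the statement, but not on the instance.

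### 2.3 Assumption on the tree

Our upper bounds hold for every tree. Our lower bounds assume that the tree is *alternating*: on some root-to-leaf path of length $k$, no player moves at both an odd and an even step.

**Example 2.2 (Delegation).** Each node is a separate service that sees only the requests routed to it. All owners are distinct, so the tree is alternating.

**Example 2.3 (Multi-turn interaction).** A user and a chatbot take turns for $k$ moves, and each runs a separate learner for every conversation history. This tree is alternating. So is the tree of a $k$-level Stackelberg game.

## 3 The two-move rate is unachievable

**Theorem 3.1.** *On any alternating tree of depth $k$, all independent anytime learners satisfy*
$$\limsup_{T\to\infty}R(T)/T^{\alpha_k}>0.$$

*Proof sketch.* Number the nodes of a longest path $u_k,\dots,u_1$ from the top. Node $u_j$ can stop with outcome $s_j$ or pass, and passing at $u_1$ gives $s_0$. Here is one of our pairs of instances for $k=3$ and $d=1$. Utilities are relative to a baseline, $\kappa$ is a constant, and $\delta\ll\kappa$.

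| | $s_3$ | $s_2$ | $s_1$ | $s_0$ |
|---|---|---|---|---|
| Owners of $u_3$ and $u_1$ | $\kappa-\delta$ | $\kappa$ | $0$ | $\pm\delta$ |
| Owner of $u_2$ | $\kappa$ | $\kappa-\delta$ | $\kappa$ | $0$ |

The sign at $s_0$ determines whether the equilibrium outcome is $s_2$ or $s_3$. Playing the wrong one costs some player $\delta$ per round. Finding the sign requires about $\delta^{-2}$ plays of $s_0$.

In general, each subgame has two candidate equilibrium outcomes. With constant probability, a particular one of them is played at most half of the time. We make that candidate the one the parent wants, which the subgame cannot observe. A constant fraction of the parent's passes are then costly, so it can pass only about $n^\alpha$ times in $n$ visits. Repeating this at every level limits the plays of $s_0$ to about $T^{\alpha^{k-1}}$. The full proof is in Appendix A. ∎

## 4 Optimal algorithms and regret bounds

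### 4.1 Main algorithm

Fix exponents $1/2\le a_2\le\dots\le a_k<1$. Let $\pi_1=1$ and $\pi_h=a_2\cdots a_h$. Nodes of height $1$ run Algorithm 1, and nodes of height $h\ge2$ run Algorithm 2.

**Algorithm 1: DoublingUCB.** Repeat the following phase. Let $t$ be the number of the current visit. Let $n_z$ and $\hat v(z)$ be the play count and empirical mean of leaf $z$.

1. Choose an unplayed leaf if there is one. Otherwise choose $z$ to maximize $\hat v(z)+\sqrt{8\ln t/n_z}$.
2. Play the chosen leaf for the next $\max\{1,n_z\}$ visits.

**Algorithm 2: ForgivingGreedy.** Epoch $e\ge0$ consists of visits $2^e,\dots,2^{e+1}-1$. At its start, discard all data, choose any child, and set
$$\lambda_e=10Z(e+1),\qquad L=\lceil2^{a_he}\rceil,\qquad M=2\lambda_e^{h-1},\qquad\eta=4\sqrt{(\ln L)/L}.$$
Repeat the following steps until the epoch ends. The last block may be incomplete.

1. Play the current child for a *block* of $L$ visits. Record the average observation as a *score* of that child.
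2. Let the *index* $I(x)$ be the $M$-th smallest score of child $x$, or $+\infty$ if $x$ has fewer than $M$ scores.
3. If the current child's index is less than $\max_xI(x)-2\eta$, and fewer than $ZM$ switches have occurred in this epoch, switch to a child of largest index.

Thus a child is forgiven its $M-1$ worst blocks and is judged by the worst of the rest.

**Theorem 4.1.** *On every tree, these independent anytime learners satisfy*
$$R_u(n)=O\Big(n^{a_h}\log^{h-1}n+n^{1-d\pi_h/2}\sqrt{\log n}\Big)$$
*at every node of height $h\ge2$, and $R_u(n)=O(\sqrt{n\log n})$ at every node of height $1$. In particular, taking $a_2=\dots=a_k=\alpha_k$ gives*
$$R(T)=O\big(T^{\alpha_k}\log^{k-1}T\big).$$

*Proof sketch.* We prove two properties by induction on height. First, each outcome sequence changes value only polylogarithmically often. Second, few of its terms lie outside $O_\varepsilon$. Together they imply that all but $M-1$ of a child's blocks consist of a single leaf in that child's set $O_\varepsilon$. The index ignores the exceptional blocks, so some child always has index at least $\theta_\varepsilon(u)-\eta$. A child that delivers substantially less in $M$ blocks is abandoned. The parent therefore inherits both properties. The full proof is in Appendix B. ∎

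### 4.2 Guarantees for every subgame

An agent who is called $n$ times may want a guarantee in terms of $n$ rather than $T$. The next theorem determines which such guarantees are compatible. Knowing the horizon makes no difference here.

**Theorem 4.2.** *Consider an alternating tree and exponents $1/2\le a_2\le\dots\le a_k<1$. The following are equivalent.*

1. *For every $h=2,\dots,k$, we have $2(1-a_h)\le d\,a_2a_3\cdots a_h$.*
2. *Some independent anytime learners achieve $R_u(n)=O(n^{a_h}\log^{h-1}n)$ at every node $u$ of every height $h\ge2$.*
3. *Some independent learners who know $T$ achieve $R_u(n)\le n^{a_h}T^{o(1)}$ at every such node, uniformly over $n\le T$.*

Theorem 4.1 shows that (1) implies (2), and (2) clearly implies (3). Appendix A.4 shows that (3) implies (1).

**Corollary 4.3.** *Suppose that $a_2,a_3,\dots$ are chosen in turn, each as small as possible given the earlier ones. Then $a_h=1-d/(2+d(h-1))$. For $d=1$, this is $h/(h+1)$.*

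*Proof.* Equality in condition (1) gives $a_h=2/(2+d\pi_{h-1})$, and hence $1/\pi_h=1/\pi_{h-1}+d/2$. Thus $\pi_h=2/(2+d(h-1))$ and $1-a_h=d\pi_h/2$. ∎

For example, take $k=3$ and $d=1$. If the two-level subgames learn at their optimal exponent $2/3$, the whole game cannot beat $3/4$. To reach $\sqrt3-1$ overall, those subgames must accept $\sqrt3-1$ as well.

## 5 Relaxed settings with faster learning

### 5.1 Known horizon or shared clock

**Proposition 5.1.** *On every tree, independent learners achieve $R(T)=O(T^{\alpha_2}\sqrt{\log T})$ if they know $T$ or observe the round number. On an alternating tree, every planner has $R(T)=\Omega(T^{\alpha_2})$.*

The algorithm iterates the warm-up algorithm of Donahue et al.: each level waits for the level below to commit. The proof is in Appendix C.1. Together with Theorem 3.1, the proposition shows that for $k\ge3$ no doubling trick can make independent learners anytime without a polynomial loss. It also shows that the exponent $\alpha_2=2/(2+d)$, which Donahue et al. achieve for general $d$, is optimal.

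### 5.2 A planner who protects every subgame

The algorithm of Proposition 5.1 can give a rarely called agent regret that is linear in its number of calls. If this is ruled out, depth is costly even with full information sharing.

**Theorem 5.2.** *Let $q=\lfloor k/2\rfloor$. On every tree, some planner achieves $R_u(n)=O(n^{\alpha_{q+1}}\sqrt{\log T})$ for all decision nodes $u$ and all $n\le T$. On an alternating tree, for any $a<\alpha_{q+1}$, no planner achieves $R_u(n)\le n^aT^{o(1)}$ uniformly over all such $u$ and $n$.*

*Proof sketch.* The planner can break a child's near-ties in its parent's favor, so a child that might be optimal receives a constant fraction of the parent's visits at little cost. Exploring that child's alternatives is still costly. The number of visits therefore falls from $n$ to $n^a$ once every two levels. The full proof is in Appendices C.2 and C.3. ∎

## 6 Discussion

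The equality of the centralized and decentralized rates is special to games with at most two moves. In deeper games, each agent's exploration budget becomes the next agent's horizon, and these budgets compose. For the designer of such a system, sharing a round counter removes the loss in the exponent, but it shifts the burden of exploration to rarely called agents. If those agents must be protected, the exponent tends to $1$ with depth under any amount of coordination.

Our results determine the exponent of $T$ for a fixed tree. We have not optimized the logarithmic factors or the dependence on the size of the tree. Like Donahue et al., we do not model the strategic choice of learning algorithms. Chance moves and ownership patterns that are not alternating also remain open.

## References

- P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.
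- Y. Bai, C. Jin, H. Wang, C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*, 2021.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Transactions on Information Theory*, 2013.
- P.-A. Coquelin, R. Munos. Bandit algorithms for tree search. *UAI*, 2007.
- K. Donahue, N. Immorlica, M. Jagadeesan, B. Lucier, A. Slivkins. Impact of decentralized learning on player utilities in Stackelberg games. *ICML*, 2024.
- D. Fudenberg, K. He. Off-path experimentation and equilibrium selection. arXiv:2612.39646, 2026.
- D. Fudenberg, D. K. Levine. Superstition and rational learning. *American Economic Review*, 2006.
- I-H. Hou. Distributed no-regret learning for multi-stage systems with end-to-end bandit feedback. *MobiHoc*, 2024.
- H. Kao, C.-Y. Wei, V. Subramanian. Decentralized cooperative reinforcement learning with hierarchical information structure. *ALT*, 2022.
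- R. W. Rosenthal. Games of perfect information, predatory pricing and the chain-store paradox. *Journal of Economic Theory*, 1981.
- A. Scheid, E. Boursier, A. Durmus, E. Moulines, M. I. Jordan. Online decision-making in tree-like multi-agent games with transfers. arXiv:2501.19388, 2025.
- Y. Yu, H. Chen. Decentralized online learning in general-sum Stackelberg games. *UAI*, 2024.

# Appendix

## A Proofs of regret lower bounds

### A.1 Hard instances

**Notation.** Let $u_\ell,\dots,u_0$ be the first $\ell+1$ nodes of the alternating path, so that $u_\ell$ is the root. We take $\ell=k$ everywhere except in Appendix C.1. Let $s_0$ be the set of leaves at or below $u_0$. For $j\ge1$, let $s_j$ be the set of leaves reached from $u_j$ through children other than $u_{j-1}$. Utilities will be constant on each $s_j$, so we treat it as a single outcome.

All owners of path nodes $u_i$ with $i\ge1$ and $i\equiv j\pmod2$ receive the same utility function $v^j$. Thus $v^{j+2}=v^j$. All other players have utility $0$. Set
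$$\mu=\frac{1+\gamma}2,\qquad\kappa=\frac{1-\gamma}{4k},\qquad w=\delta^d,$$
where $\delta>0$ is small enough that $kw\le\kappa/8$. Note that $\delta\le w$.

**Construction.** We build a pair of instances $G_j^\pm$ of the subgame at $u_j$, with a distinguished outcome $g_j$. The two instances differ only in $v^1(s_0)$, and a subscript $\pm$ indicates which one is meant. In $G_1^\pm$, let
$$g_1=s_0,\qquad v^1_\pm(s_0)=\mu\pm\delta,\qquad v^1(s_1)=v^2(s_0)=v^2(s_1)=\mu.$$
For $j\ge2$, choose either outcome $g_j\in\{g_{j-1},s_{j-1}\}$, and call the other one $r_j$. Obtain $G_j^\pm$ from $G_{j-1}^\pm$ in two steps.

1. Overwrite $v^j(s_{j-1})$ with $v^j_+(g_{j-1})+\kappa$ if $g_j=s_{j-1}$, and with $v^j_+(g_{j-1})-\kappa$ otherwise.
2. Set $v^j(s_j)=v^j_+(g_j)-w$ and $v^{j-1}(s_j)=v^{j-1}_-(g_j)+w$.

An outcome of $G_j^\pm$ is *costly* if it is neither $g_j$ nor $s_j$. Let $\bar v$ denote the utilities produced by the same choices with $\delta=w=0$.

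**Lemma A.1.** *The following hold in $G_j^\pm$ for $j\ge2$.*

*(a) Both $v^1$ and $v^2$ take values in $(\gamma,1)$ and are within $kw$ of $\bar v^1$ and $\bar v^2$. Under $\bar v$, the outcomes $s_j$ and $g_j$ have equal utilities. Under $\bar v$, each costly outcome is no better than $g_j$ in either coordinate and is worse by at least $\kappa$ in one.*

*(b) For $\varepsilon<\kappa/2$, we have $O_\varepsilon(u_j)\subseteq g_j\cup s_j$. In one instance, called $A_j$, we have $O_\varepsilon(u_j)\subseteq g_j$ for all $\varepsilon<\delta$. In the other, called $B_j$, we have $O_\varepsilon(u_j)\subseteq s_j$ for all $\varepsilon<\delta$. If $g_j=s_0$, then $A_j=G_j^+$.*

*(c) If $i$ owns $u_j$ or $u_{j-1}$, then $v_i^\varepsilon(z)\ge\bar v_i(g_j)-kw$ for all $\varepsilon$ and $z$. Hence $\beta_i(u_j)\ge\bar v_i(g_j)-kw$.*

*Proof.* (a) The initial distance from $\bar v$ is $\delta\le w$, and each level adds at most $w$. Each level moves $\bar v$ by at most $\kappa$, so all values are within $k\kappa$ of $\mu$. Under $\bar v$, the outcomes $g_{j-1}$ and $s_{j-1}$ are tied in $G_{j-1}^\pm$. Level $j$ separates them by $\kappa$ in coordinate $j$, so that $g_j$ is the better one, and then copies the utilities of $g_j$ to $s_j$. The claims follow by induction.

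(b) The statement holds for $j=1$. For $j\ge2$, we have $\theta_\varepsilon(u_j)\ge v^j(s_j)$ and
$$v^j(r_j)\le v^j(s_j)-\kappa+2kw\le v^j(s_j)-\kappa/2.$$
So $r_j$ is excluded whenever $\varepsilon<\kappa/2$, which gives the first claim by induction.

Now let $\varepsilon<\delta$. In the instance where $O_\varepsilon(u_{j-1})\subseteq r_j$, only $s_j$ remains at $u_j$. In the other instance, $O_\varepsilon(u_{j-1})\subseteq g_j$. If $g_j=s_0$, this is the $+$ instance by induction. So in all cases it has $v^j(g_j)-v^j(s_j)=w>\varepsilon$, and $s_j$ is excluded.

(c) For the owner of $u_j$, use $\theta_\varepsilon(u_j)\ge v^j(s_j)$. For the owner of $u_{j-1}$, the claim follows from (a) if $z\in s_j$. Otherwise the path to $z$ contains $u_{j-1}$. We then use $\theta_\varepsilon(u_{j-1})\ge v^{j-1}(s_{j-1})$ and $\bar v^{j-1}(s_{j-1})=\bar v^{j-1}(g_j)$. ∎

### A.2 Useful lemmas

The next two lemmas apply to independent learners for any $j\ge2$, and to planners when $u_j$ is the root. Let $K_n$ be the number of costly outcomes in the first $n$ visits to $u_j$.

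**Lemma A.2.** *In each of $G_j^\pm$, we have $\kappa\,\mathbb EK_n\le2R_{u_j}(n)+4kwn$. For independent learners, the same bound holds with $R(n)$ in place of $R_{u_j}(n)$.*

*Proof.* Add the regrets of the owners of $u_j$ and $u_{j-1}$. By Lemma A.1(a,c), every visit contributes at least $-4kw$, and a costly visit contributes at least $\kappa-4kw$. This proves the first bound.

For the second, extend the instance to the whole tree by giving everyone utility $0$ at all other leaves. The owners of the ancestors of $u_j$ value each leaf below $u_j$ at more than $\gamma$. By induction up the path, $O_\varepsilon(u_\ell)\subseteq O_\varepsilon(u_j)$ for all $\varepsilon\le\gamma$. The bound of Lemma A.1(c) therefore holds for the two players' benchmarks at the root.

Hence every round that misses $u_j$, or reaches a costly outcome, contributes at least $\kappa-4kw$ to the sum of their regrets. Every other round contributes at least $-4kw$. If $m$ of the first $n$ rounds miss $u_j$, the others are its first $n-m$ visits. So at least $K_n$ of the first $n$ rounds are of the first kind. ∎

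**Lemma A.3.** *Let $E$ be the event that $s_0$ occurs fewer than $m$ times in the first $n$ visits to $u_j$. Suppose that $E$ has probability at least $p$ in $G_j^+$, that $m\delta^2\le p^2/(16k)$, and that $w\le p\kappa/(240k^2)$. Then $R_{u_j}(n)\ge pwn/16$.*

*Proof.* Stop the history at visit $n$ or at the $m$-th occurrence of $s_0$, whichever comes first. Each occurrence of $s_0$ produces at most $k$ observations whose means differ between the instances, each by $2\delta$. All other observations have the same conditional law in both. By the chain rule, the KL divergence between the stopped histories is at most $2km\delta^2$. By Pinsker's inequality, their total variation distance is at most $p/4$.

Let $F$ be the event that $g_j$ occurs at most $n/2$ times in the $n$ visits. Both $E\cap F$ and $E\setminus F$ are determined by the stopped history. One of them has probability at least $p/2$ in $G_j^+$, and therefore at least $p/4$ in both instances.

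*Case 1: this event is $E\cap F$.* We claim that in $A_j$ the owner of $u_j$ has benchmark at least $v^j(g_j)$. For $\varepsilon<\delta$, use Lemma A.1(b). For $\varepsilon\ge\delta$, use
$$\theta_\varepsilon(u_j)+c\,\varepsilon^d\ge v^j(s_j)+w=v^j(g_j).$$
This player's regret at a leaf $z$ is thus at least $w\mathbf 1[z\notin g_j]-3kw\mathbf 1[z\text{ costly}]$.

*Case 2: this event is $E\setminus F$.* We claim that in $B_j$ the owner of $u_{j-1}$ has benchmark at least $v^{j-1}(s_j)$. For $\varepsilon<\delta$, use Lemma A.1(b). For $\delta\le\varepsilon<\kappa/2$, use Lemma A.1(b) together with $v^{j-1}(g_j)+w=v^{j-1}(s_j)$. For $\varepsilon\ge\kappa/2$, use Lemma A.1(c) and $c\,\varepsilon^d\ge2kw$. This player's regret at $z$ is thus at least $w\mathbf 1[z\in g_j]-2kw\mathbf 1[z\text{ costly}]$.

In either case,
$$R_{u_j}(n)\ge pwn/8-3kw\,\mathbb EK_n.$$
If $R_{u_j}(n)>wn$, we are done. Otherwise Lemma A.2 gives $\mathbb EK_n\le5kwn/\kappa$, and the assumption on $w$ completes the proof. ∎

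The next lemma chooses the outcomes $g_j$ against the given algorithms.

**Lemma A.4.** *There is a constant $C=C(k,\gamma)$ with the following property. Consider any independent learners and any $2\le h\le k$. Suppose that $w\le1/C$, and that positive integers $n_1,\dots,n_h$ satisfy $n_1\delta^2\le1/C$ and*
$$n_{j-1}\ge C\big(\min\{R_{u_j}(n_j),R(n_j)\}+wn_j\big)\qquad(2\le j\le h).$$
*Then $R_{u_h}(n_h)\ge wn_h/C$.*

*Proof.* Let $E_j$ be the event that $s_0$ occurs at most $n_1$ times in the first $n_j$ visits to $u_j$. We choose $g_2,\dots,g_h$ so that $E_j$ has probability at least $p_j=4^{1-j}$ in $G_j^+$. The event $E_1$ is certain.

Suppose that $G_{j-1}^+$ has been built. In the first $n_{j-1}$ visits to $u_{j-1}$, at least one of $g_{j-1}$ and $s_{j-1}$ occurs at most $n_{j-1}/2$ times. We can therefore choose $g_j$ so that
$$E'=E_{j-1}\cap\{g_j\text{ occurs at most }n_{j-1}/2\text{ times in these visits}\}$$
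has probability at least $p_{j-1}/2$ in $G_{j-1}^+$.

Inside the subgame at $u_{j-1}$, passing to $G_j^+$ changes only $v^j(s_{j-1})$. The node $u_{j-1}$ does not observe this value, because its utility is $v^{j-1}$. Within the subgame, the value is observed only by nodes all of whose leaves lie in $s_{j-1}$. It thus affects only which leaf of $s_{j-1}$ is reached. So $E'$ has the same probability in $G_j^+$.

In $G_j^+$, every outcome below $u_{j-1}$ other than $g_j$ is costly. Suppose that $E'$ holds. If $u_{j-1}$ receives fewer than $n_{j-1}$ of the first $n_j$ visits to $u_j$, then $E_j$ holds. Otherwise $K_{n_j}\ge n_{j-1}/2$. By Lemma A.2 and Markov's inequality, the latter event has probability at most $8k/(\kappa C)$, which is at most $p_{j-1}/4$ for large $C$. Hence $E_j$ has probability at least $p_{j-1}/4=p_j$.

Finally, apply Lemma A.3 with $j=h$, $n=n_h$, $m=n_1+1$ and $p=p_h$. ∎

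### A.3 Proof of Theorem 3.1

Write $\alpha=\alpha_k$, and suppose that $R(n)=o(n^\alpha)$. For large $T$, set
$$n_j=\big\lceil T^{\alpha^{k-j}}\big\rceil,\qquad w=\frac{T^{\alpha-1}}{4C},\qquad\delta=w^{1/d}.$$
For $j\ge2$ we have $n_j\le T$ and $n_j^\alpha\le2n_{j-1}$. Therefore $wn_j\le n_j^\alpha/(4C)\le n_{j-1}/(2C)$ and $R(n_j)=o(n_{j-1})$. Since $\alpha^{k-1}=2(1-\alpha)/d$, we also have $n_1\delta^2\le2(4C)^{-2/d}\le1/C$.

Lemma A.4 with $h=k$ gives $R(T)\ge T^\alpha/(4C^2)$ for all large $T$. This is a contradiction. ∎

### A.4 Proof of Theorem 4.2

It remains to show that (3) implies (1). Assume (3), and let $h$ be the smallest index at which (1) fails. Choose $b\in(a_h,1)$ with $2(1-b)>d\,b\,\pi_{h-1}$. Set $w=T^{b-1}$, $\delta=w^{1/d}$, $n_h=T$, and
$$n_{j-1}=\big\lceil C\big(R_{u_j}(n_j)+wn_j\big)\big\rceil\qquad(j=h,\dots,2).$$

We claim that $n_j\le T^{y_j+o(1)}$ for $1\le j<h$, where $y_j=b\pi_{h-1}/\pi_j<1$. This holds for $j=h-1$ because $b>a_h$. Suppose it holds for some $j$ with $2\le j<h$. Condition (1) holds at $j$, so
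$$(1-a_j)y_j\le d\,b\,\pi_{h-1}/2<1-b.$$
Thus both $wn_j$ and $R_{u_j}(n_j)$ are at most $T^{a_jy_j+o(1)}$. Since $a_jy_j=y_{j-1}$, the claim follows.

In particular, for large $T$ every $n_j$ is at most $T$, and
$$n_1\delta^2\le T^{b\pi_{h-1}-2(1-b)/d+o(1)}\to0.$$
Lemma A.4 gives $R_{u_h}(T)\ge T^b/C$, which contradicts (3). ∎

## B Proof of Theorem 4.1

**Notation.** We divide the visits to every node into epochs as in Algorithm 2. A *run* is a maximal constant stretch of an outcome sequence. For a real number $N\ge3$, let
$$\varepsilon=16\sqrt{(\ln N)/N},\qquad N_h=N^{1/\pi_h}.$$
Then $N_1=N$ and $N_h^{a_h}=N_{h-1}$ for $h\ge2$. A *mistake* at $u$ is a visit whose leaf is outside $O_\varepsilon(u)$. We set $a_1=0$. The parameter $N$ is used only in the analysis.

**Lemma B.1.** *At a node of height $h$, epochs $0,\dots,e$ always contain at most $\lambda_e^h$ runs.*

*Proof.* A leaf has one run. At height $1$, each leaf is chosen in at most $e+2$ phases, and $Z(e+2)\le\lambda_e$.

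At height $h\ge2$, the cap on switches divides the visits into at most $(e+1)(2Z\lambda_e^{h-1}+1)$ stretches with a fixed child. Within a stretch, the leaf changes only when that child starts a new run. No child has gone beyond its own epoch $e$, so this happens at most $Z\lambda_e^{h-1}$ times in total. The sum of the two bounds is at most $\lambda_e^h$. ∎

**Clean event.** Let $\mathcal G_N$ be the event that both of the following hold.

- At each node of height at least $2$, in each epoch with $2^e\ge N$, the average noise in every complete block has absolute value at most $\eta$.
- At each node of height $1$, for each of its leaves and all integers $t\ge N$ and $1\le s\le t$, the average noise in the first $s$ plays of that leaf has absolute value at most $\sqrt{8\ln t/s}$.

**Lemma B.2.** $\mathbb P[\mathcal G_N]\ge1-Z/N$.

*Proof.* Blocks are fixed intervals of a node's noise sequence. By the Gaussian tail bound, each fails with probability at most $2L^{-8}\le2\cdot2^{-4e}$. Summing over blocks and epochs gives at most $3N^{-3}$ per node. The second condition fails with probability at most $\sum_{t\ge N}2t^{-3}\le2N^{-2}$ per leaf. There are fewer than $Z$ decision nodes, and $3N^{-3}+2N^{-2}\le1/N$. ∎

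**Lemma B.3.** *On $\mathcal G_N$, every node $u$ of height $h\ge1$ satisfies the following for all $e$.*

*(i) Epochs $0,\dots,e$ contain at most $\lambda_e^h\max\{N_h,2^{a_he}\}$ mistakes.*

*(ii) If $h\ge2$ and $2^e\ge N_h$, then epoch $e$ contains at most $2ZML$ mistakes.*

*Proof.* We use induction on $h$.

*Height 1.* Consider a leaf $z$ whose utility $v_u(z)$ is $\Delta>0$ below the best. Suppose a phase of $z$ begins at visit $t$ with $n_z\ge1$. If $t<N$, then $n_z<N$. If $t\ge N$, the selection rule and the clean event give $\Delta\le2\sqrt{8\ln t/n_z}$. The phase doubles $n_z$. So after $n$ visits,
$$n_z\le\max\{2N,\ 64\ln n/\Delta^2\}.\tag{2}$$
For $\Delta>\varepsilon$ and $n<2^{e+1}$, this is at most $2N(e+1)$. Summing over leaves proves (i).

*Height $h\ge2$.* Fix an epoch with $2^e\ge N_h$. Then $L\ge\max\{N_{h-1},2^{a_{h-1}e}\}\ge N$. Since $(\ln y)/y$ decreases for $y\ge3$, we have $4\eta\le\varepsilon$.

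By Lemma B.1 and the induction hypothesis, each child has at most $\lambda_e^{h-1}$ runs and at most $\lambda_e^{h-1}L$ mistakes by the end of this epoch. Call a complete block given to child $x$ *constant* if all its visits reach the same leaf. Call it *faithful* if, in addition, that leaf is in $O_\varepsilon(x)$. At most $\lambda_e^{h-1}-1$ of the complete blocks of $x$ are nonconstant. At most $\lambda_e^{h-1}$ are constant but unfaithful. So each child has at most $M-1$ unfaithful blocks.

*Step 1: the cap on switches is never reached.* Suppose that $u$ leaves child $x$ when its index is $I$, and later returns to it. On the return, $I$ is the largest index. The other indices do not change while $x$ is played. Hence $u$ next leaves $x$ with an index below $I-2\eta$.

The indices of $x$ at its departures are therefore scores of $x$ that differ pairwise by more than $2\eta$. Two constant blocks in the same run have scores within $2\eta$ of each other. So the number of departures from $x$ is at most its number of runs plus its number of nonconstant blocks, which is at most $M-1$. The total number of switches is at most $Z(M-1)<ZM$.

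*Step 2: every block goes to a child with a high index.* Let $x^*$ attain the maximum defining $\theta=\theta_\varepsilon(u)$. Each faithful block of $x^*$ has score at least $\theta-\eta$. At most $M-1$ of its blocks are unfaithful, so $I(x^*)\ge\theta-\eta$ throughout the epoch. By Step 1 and the switching rule, each block starts with a child whose index is at least $\theta-3\eta$.

*Step 3: counting mistakes.* If the leaf $z$ of a faithful block is outside $O_\varepsilon(u)$, then $v_u(z)<\theta-\varepsilon$. Its score is then less than $\theta-\varepsilon+\eta\le\theta-3\eta$. By Step 2, a child with $M$ such blocks is not played again in the epoch. Each child thus has at most $2M-1$ complete blocks that contain a mistake at $u$. Including the one incomplete block, at most $2ZM$ blocks contain mistakes. This proves (ii).

For (i), the epochs $e'$ with $2^{e'}<N_h$ contain fewer than $2N_h$ visits in total. By (ii), every other epoch $e'\le e$ contains at most $8Z\lambda_e^{h-1}2^{a_he}$ mistakes. The sum is at most $\lambda_e^h\max\{N_h,2^{a_he}\}$. ∎

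*Proof of Theorem 4.1.* Let $u$ have height $h\ge2$. To analyze its epoch $e$, take $N=2^{\pi_he}$, so that $N_h=2^e$. For all but a bounded number of epochs, $N\ge3$ and $\varepsilon\le\gamma$. By (1) and Lemmas B.2 and B.3(ii), every player's expected regret in any initial part of such an epoch is at most
$$2^e\big(\varepsilon+c\,\varepsilon^d+Z/N\big)+2ZML=O\Big(2^{(1-d\pi_h/2)e}\sqrt{e+1}+2^{a_he}(e+1)^{h-1}\Big).$$
Summing over $e\le\log_2n$ gives the stated bound.

At height $1$, the owner's benchmark is its largest utility. Take $N=\max\{3,\sqrt n\}$. On $\mathcal G_N$, inequality (2) gives $\Delta n_z\le2N+8\sqrt{n\ln n}$ for each leaf. The complement of $\mathcal G_N$ contributes at most $nZ/N$. So $R_u(n)=O(\sqrt{n\log n})$.

Finally, if every $a_h$ with $h\ge2$ equals $\alpha_k$, then $1-d\pi_k/2=\alpha_k$. ∎

## C Proofs for Section 5

### C.1 Proof of Proposition 5.1

**Upper bound.** Let $m=\lceil T^{\alpha_2}\rceil$, $W_0=0$ and $W_h=Z(W_{h-1}+m)$. A node of height $h$ plays each child $W_{h-1}+m$ times, averages the last $m$ observations for each, and commits to the best child. By induction, its outcome sequence equals a fixed leaf $z(u)$ after $W_h$ visits.

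Let $\varepsilon=4\sqrt{(\ln T)/m}$. With probability $1-O(T^{-2})$, each of these averages has noise at most $\varepsilon/2$. On this event, $z(u)\in O_\varepsilon(u)$ by induction, because
$$\theta_\varepsilon(u)\le\max_xv_u(z(x))\le v_u(z(u))+\varepsilon.$$
By (1), the regret is $O(W_k+\varepsilon^dT)=O(T^{\alpha_2}\sqrt{\log T})$. Learners who observe the round number can all restart at each round $2^j$ with horizon $2^j$, which gives the same bound.

**Lower bound.** Use the construction of Appendix A.1 with $\ell=2$ and $g_2=s_1$, so that $s_0$ is costly. Let $w=\zeta T^{\alpha_2-1}$ for a small constant $\zeta>0$. We may assume that $R(T)\le wT$. By Lemma A.2 and Markov's inequality, with probability at least $1/2$ the outcome $s_0$ occurs fewer than $m=\lceil10kwT/\kappa\rceil$ times. For large $T$, we have $m\delta^2=O(\zeta^{1+2/d})$. Lemma A.3 then gives $R(T)\ge wT/32$. ∎

### C.2 Lower bound in Theorem 5.2

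Suppose that a planner achieves exponent $a<\alpha_{q+1}$. Choose $b$ with $\max\{a,0\}<b<\alpha_{q+1}$, and let $w=T^{b-1}$. Use the instance $G_k^+$ with $g_j=s_{j-1}$ for every $j\ge2$.

Fix $j\ge2$. The later levels of the construction do not change $v^j$ in the subgame at $u_j$. There, the owner of $u_j$ has benchmark at least $v^j(s_j)$, and no outcome gives it more than $v^j(s_j)+2kw$. Every leaf $z$ at or below $u_{j-2}$ has
$$\bar v^j(z)\le\bar v^j(g_{j-1})=\bar v^j(s_j)-\kappa.$$
So for $n\le T$, the expected number of visits to $u_{j-2}$ among the first $n$ visits to $u_j$ is at most
$$\big(R_{u_j}(n)+2kwn\big)/\kappa\le n^bT^{o(1)}.$$

The node $u_{2q}$ receives at most $T$ visits. Apply Markov's inequality for $j=2q,2q-2,\dots,2$, with failure probability $1/(2q)$ each time. With probability at least $1/2$, the outcome $s_0$ occurs fewer than $m=T^{b^q+o(1)}$ times. Since $b^q<2(1-b)/d$, we have $m\delta^2\to0$. Lemma A.3 gives $R(T)\ge T^b/32$ for large $T$, which is a contradiction. ∎

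### C.3 Upper bound in Theorem 5.2

**Notation.** Let $a=\alpha_{q+1}$. For each decision node $u$ and leaf $z$ below it, the planner keeps an interval $[\mathrm{lo}_u(z),\mathrm{hi}_u(z)]$, initially $[0,1]$. After the $s$-th play of $z$, it intersects this interval with the interval of radius $\sqrt{8\ln T/s}$ around the empirical mean of $u$'s observations at $z$. Define $Q(z)=\{z\}$ at leaves, and
$$\tau(u)=\max_x\min_{z\in Q(x)}\mathrm{lo}_u(z),\qquad Q(u)=\Big\{z\in\bigcup_xQ(x):\mathrm{hi}_u(z)\ge\tau(u)\Big\}.$$

A child $x$ of $u$ is *active* if $Q(x)\cap Q(u)\ne\emptyset$. A leaf is *relevant* to $u$ if the path to it from $u$ uses only active children. Every leaf in $Q(u)$ is relevant to $u$. Let $\sigma(u)$ be the smallest play count of a leaf relevant to $u$.

**Algorithm 3: Lead$(u)$.** In each round, the planner calls Lead on the root.

1. If $u$ is a leaf, play it and end the round.
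2. Select the active child $x$ that Lead$(u)$ has selected least often. If $x$ is a leaf, play it and end the round.
3. Suppose this is the $m$-th selection of $x$. If $\lfloor m^a\rfloor>\lfloor(m-1)^a\rfloor$, then *probe*: call Lead on the next child of $x$ in round-robin order. Otherwise play any leaf in $Q(x)\cap Q(u)$.

If an interval or a set $Q(u)$ becomes empty, the planner plays arbitrarily.

**Clean event.** With probability $1-O(T^{-3})$, all intervals contain the true utilities at all times. The complement contributes $O(1)$ regret, so assume that this event holds. By induction on height, $\tau(u)\le\theta_0(u)$ and $O_0(u)\subseteq Q(u)$. The same induction shows that $\tau(u)$ never decreases and $Q(u)$ never grows over time.

**Lemma C.1.** *If $\varepsilon\ge16\sqrt{\ln T/(\sigma(u)+1)}$, then $Q(u)\subseteq O_\varepsilon(u)$.*

*Proof.* We use induction on height. The intervals of leaves relevant to $u$ have width at most $\varepsilon/2$.

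If $x$ is an active child, then $\sigma(x)\ge\sigma(u)$, so $Q(x)\subseteq O_\varepsilon(x)$. The leaves of $Q(x)$ are relevant to $u$, and hence $\min_{z\in O_\varepsilon(x)}v_u(z)\le\tau(u)+\varepsilon/2$. If $x$ is inactive, any $z\in O_0(x)$ lies in $Q(x)\cap O_\varepsilon(x)$ and has $v_u(z)\le\mathrm{hi}_u(z)<\tau(u)$. Together these give $\theta_\varepsilon(u)\le\tau(u)+\varepsilon/2$.

Now let $z\in Q(u)$. It lies in $O_\varepsilon(x)$ for an active child $x$, and
$$v_u(z)\ge\mathrm{hi}_u(z)-\varepsilon/2\ge\tau(u)-\varepsilon/2\ge\theta_\varepsilon(u)-\varepsilon.\qquad∎$$

**Lemma C.2.** *After $r$ calls to Lead$(u)$, we have $\sigma(u)+1=\Omega\big((r+1)^{a^{\lfloor h(u)/2\rfloor}}\big)$.*

*Proof.* This is clear at a leaf. At a decision node, a currently active child has always been active, so it has been selected at least $\lfloor r/Z\rfloor$ times. If it is a leaf, it has been played at least that often. Otherwise, Lead has been called at least $r'$ times on each of its children, where $r'+1=\Omega((r+1)^a)$. These grandchildren of $u$ have height at most $h(u)-2$. Every leaf relevant to $u$ is either an active child or is relevant to one of these grandchildren. The claim follows by induction. ∎

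**Regret.** Fix a decision node $u$ and consider its first $n$ visits. In each of them, let $y$ be the last node on which Lead is called. The leaf that is played lies in $Q(y)$.

Suppose first that $y$ is $u$ or an ancestor of $u$. The $r$-th such visit with a given $y$ follows at least $r-1$ calls to Lead$(y)$. By Lemmas C.1 and C.2, the leaf lies in $O_\varepsilon(y)$, and hence in $O_\varepsilon(u)$, for some $\varepsilon=O(r^{-a^q/2}\sqrt{\log T})$. The visit costs $O(\varepsilon^d)$: use (1) if $\varepsilon\le\gamma$, and $1\le(\varepsilon/\gamma)^d$ otherwise. Summing over $r\le n$ and the at most $k$ choices of $y$ gives
$$O\big(n^{1-da^q/2}\sqrt{\log T}\big)=O\big(n^a\sqrt{\log T}\big).$$

Otherwise $y$ is strictly below $u$. Then the round contains a probe in which $u$ is either the calling node or the selected child. Each selection is a visit to both of these nodes, and $m$ selections of a child produce at most $m^a$ probes. So there are at most $(Z+1)n^a$ such visits, and each costs at most $1$. ∎
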